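# An $\alpha^{-4/5}$ barrier for the widest flat minima of a linear classifier on unbalanced Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the widest flat minima of the error-counting loss generalize, for a threshold-linear classifier trained on $\alpha N$ points from two spherical Gaussian clusters in dimension $N$. Flatness is measured by the local entropy of Baldassi, Malatesta, Negri and Zecchina, in which the neighbors of a configuration share its norm and bias. One error cutoff is used for all configurations, and we let $N\to\infty$ and then $\alpha\to\infty$. The Bayes-optimal excess error is of order $1/\alpha$. For unbalanced clusters we prove that the widest minima have excess error at least $(C-o(1))\alpha^{-4/5}$, for every cutoff below the error of the majority rule. The constant $C$ is explicit and is attained. With the cutoff at the error of the oracle classifier, the excess error is of order $\alpha^{-2/3}$ for both balanced and unbalanced clusters. At this cutoff we also find the exact trade-off between width and generalization.

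## I. Introduction

Flat regions of a loss landscape are often expected to contain the classifiers that generalize best [2]. Local entropy, the log-volume of low-error configurations around a given one, makes this expectation quantitative [3] and underlies several training algorithms [4,5]. Baldassi, Malatesta, Negri and Zecchina [1] tested it on Gaussian mixtures, where the Bayes-optimal classifier is known [6]. Using the replica method, they compared minimizers of the regularized square loss and found higher local entropy for those that generalize better. This suggests selecting, among all configurations, the one with the widest flat region. We compute the error that this selection achieves.

The model is that of [1]. Draw $v^\star\sim\mathcal N(0,I_N)$ and $P$ patterns
$$\xi^\mu=\sigma^\mu v^\star/\sqrt N+\sqrt\Delta\,z^\mu,\qquad z^\mu\sim\mathcal N(0,I_N),\qquad P/N\to\alpha .$$
The independent labels $\sigma^\mu$ equal $1$ with probability $\rho\in(0,1)$ and $-1$ otherwise. The clusters are *balanced* if $\rho=1/2$. Put $k=\Delta^{-1/2}$, $u=v^\star/\|v^\star\|$ and $x^\mu=k\sigma^\mu\xi^\mu$.

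By scale invariance, a classifier is a *configuration* $(w,b)$ with $\|w\|=1$, which predicts $\operatorname{sign}(k\,w\cdot\xi+b)$. Its training error is
$$\mathcal E(w,b)=\frac1P\,\#\{\mu:\ x^\mu\cdot w+\sigma^\mu b\le0\}.$$
Its *excess error* is its generalization error minus that of the *oracle*, the best classifier that knows $v^\star$.

Our main result is that, for unbalanced clusters and large $\alpha$, no cutoff below the error of the majority rule lets the widest minima learn at the Bayes rate. For the parameters $\Delta=1$, $\rho=0.2$ used in [1], the leading terms are:

| Classifier | Excess error |
|---|---|
| Bayes-optimal | $0.076\,\alpha^{-1}$ |
| Widest minimum, best cutoff (Theorem 2) | $0.135\,\alpha^{-4/5}$ |
| Widest minimum, oracle cutoff (Theorem 3) | $0.115\,\alpha^{-2/3}$ |

This does not contradict the curves in [1], which compare a restricted family of configurations at $\alpha=0.7$. It limits how far their ordering can be extended.

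Earlier objections to flatness rely on reparametrization [7], on Hessian-based measures in two-layer networks [8], or on specially designed convex losses [9]. Recent statistical physics studies examine the relation in other teacher–student models [10,11]. Our lower bound concerns the model and the scale-invariant measure that were offered as evidence in favor of flatness.

The two exponents are familiar in statistics. Minimizing the training error gives cube-root fluctuations [12], with corresponding bounds in growing dimension [13]. Kernel smoothing improves the squared error to $n^{-4/5}$ for $n$ samples [14]; see [15] for sparse models. We show that flatness reduces to such a smoothed error count, and the balance behind the exponent $4/5$ is the one found by Horowitz [14]. Those works give fixed-dimensional limit laws, or upper bounds and minimax rates over classes of distributions. Here we locate the global minimizers in the proportional regime, with exact constants, and obtain a lower bound at every amount of smoothing for a distribution on which the rate $1/\alpha$ is achievable. The two estimates in Proposition 2 adapt arguments of Montanari and Zhou [16,17], the second of which rests on Bolthausen's iteration [18].

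Section II defines flatness, and Section III locates the flattest configurations. Section IV proves the $\alpha^{-4/5}$ bound, and Section V treats the oracle cutoff. The probabilistic estimates are proved in the appendices.

## II. Bayes-optimal and flat configurations

Throughout, $\Delta$ and $\rho$ are fixed. The symbols $o(\cdot)$ and $O(\cdot)$ denote deterministic functions of $\alpha\to\infty$. A statement containing them holds, for each large enough $\alpha$, with probability tending to one as $N\to\infty$. Terms written $o_N(1)$ vanish in probability at fixed $\alpha$, so they may be taken much smaller than $\alpha^{-2}$.

Let $\varphi$ be the standard normal density and $H$ its upper tail. Given $v^\star$, the $x^\mu$ are independent $\mathcal N(k_Nu,I_N)$ vectors, independent of the labels, with $k_N\to k$. We write $k$ for $k_N$, which changes our estimates by $o_N(1)$. With $M=w\cdot u$ and $\theta=\sqrt{1-M^2}$, the generalization error is $R(kM,b)$, where
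$$R(a,b)=\rho H(a+b)+(1-\rho)H(a-b).$$
The function $R$ decreases in $a$, and for $a>0$ the derivative $\partial_bR$ has the sign of $2ab-\ln\frac{\rho}{1-\rho}$. For $S\in(0,1]$ define
$$b_*=\frac1{2k}\ln\frac\rho{1-\rho},\qquad b_S=\frac{b_*}S,\qquad J_S=R(kS,b_S),$$
$$f_S=2\rho\,\varphi(kS+b_S)=2(1-\rho)\,\varphi(kS-b_S).$$
Then $(M,b)=(1,b_S)$ is the unique minimizer of $R(kSM,b)$ on $[-1,1]\times[-\infty,\infty]$. At $(kS,b_S)$ we have $\partial_aR=-f_S$, $\partial_bR=0$ and $\partial_b^2R=kSf_S$. Hence, as $M\to1$ and $\delta:=b-b_S\to0$,
$$R(kSM,b)=J_S+\frac{kSf_S}2(\theta^2+\delta^2)(1+o(1)),\tag{1}$$
uniformly for $S$ bounded away from zero.

The oracle is $(u,b_*)$, with error $\epsilon_*=J_1$. Write $f=f_1$. The Bayes-optimal classifier has $M^2=\alpha/(\alpha+\Delta)$ and $b=b_*/M$ [1,6]. By (1), its excess error is $(1+o(1))f/(2k\alpha)$.

For a distance $d\in(0,1]$ put $S=1-d$ and $r=\sqrt{1-S^2}$. A *neighbor* of $(w,b)$ is a configuration $(w',b)$ with $w'=Sw+ry$, where $y$ is a uniform unit vector orthogonal to $w$. As in [1], it has the norm and bias of the reference. The normalized local entropy at cutoff $\epsilon$, in microcanonical form, is
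$$\frac1N\ln\mathbb P_y\big(\mathcal E(w',b)\le\epsilon\big)\le0 .$$
A flat minimum is one for which this quantity vanishes over a range of distances. We use three definitions.

- The *local energy* $e_d(w,b)$ is the least $\epsilon$ for which the probability above is at least $1/2$. It is a median version of the measure used in [5].
- A configuration is *flattest at distance $d$* if $e_d(w,b)\le\min e_d+\alpha^{-2}$.
- The *width* at cutoff $\epsilon$ is the supremum of the $d$ with $e_d(w,b)\le\epsilon$. A *widest minimum* is a configuration whose width is positive and within $1/N$ of the largest.

Ref. [1] also uses the training error of each reference as its own cutoff. That choice cannot rank all configurations, since a constant classifier with a huge bias is then flat at every distance. We therefore use a common cutoff.

**Lemma 1.** *Fix $\alpha,d_0,t>0$ and let*
$$\bar e_d(w,b)=\frac1P\sum_\mu H\Big(\frac{S\,x^\mu\cdot w+\sigma^\mu b}{r}\Big).$$
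*There is $c>0$ such that, with probability tending to one, for all $(w,b)$ and all $d\in[d_0,1]$,*
$$\mathbb P_y\big(|\mathcal E(w',b)-\bar e_d(w,b)|>t\big)\le e^{-cN}.$$
*On the same event, $\bar e_d(w,b)$ is uniformly continuous in $(w,b,d)$, including at $b=\pm\infty$, with a modulus independent of $N$.*

Thus $e_d=\bar e_d+o_N(1)$. The local entropy tends to zero at cutoffs a fixed amount above $e_d$, and stays negative at cutoffs a fixed amount below it. Whenever some configuration has $e_d\le\epsilon$, the minimizers of $e_d$ asymptotically maximize the local entropy.

The lemma also covers high temperatures. Take $t=\alpha^{-2}/4$ and $0<\beta<c/\alpha$. Then the Franz–Parisi free entropy $N^{-1}\ln\mathbb E_y e^{-\beta P\mathcal E(w',b)}$ of [1] is within $\beta\alpha t+o_N(1)$ of $-\beta\alpha\bar e_d$. Its maximizers are therefore flattest at distance $d$.

## III. The flattest configurations miss the direction and overshoot the bias

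The function $\bar e_d$ is not convex, but its minimum at a given overlap $M$ can be bounded from both sides. Let $Z$ be standard normal, let $\sigma$ be an independent label, and put $Y=(S(kM+Z)+\sigma b)/r$. Gaussian integration gives $\mathbb EH(Y)=R(kSM,b)$ and
$$\Psi(M,b):=\mathbb E\varphi(Y)^2=\frac{r}{2\pi\sqrt{1+S^2}}\;\mathbb E_\sigma\exp\Big(-\frac{(kSM+\sigma b)^2}{1+S^2}\Big).\tag{2}$$
Define
$$B_\pm(M,b)=R(kSM,b)-\frac{S\theta}r\sqrt{\frac{\Psi(M,b)}\alpha}\pm\frac{S^2\theta^2}{8\alpha r^2}.$$

**Proposition 2.** *Fix $\alpha,d_0>0$.*

*(a) Uniformly over $(w,b)$ and $d\in[d_0,1]$, we have $e_d(w,b)\ge B_-(M,b)-o_N(1)$.*

*(b) Fix $b\in\mathbb R$ and $d,M\in(0,1)$ such that*
$$\theta^2\Big[\frac1{2r^2}+(k+|b|)^2\Big]<1.\tag{3}$$
*Then some $w$ with $w\cdot u=M$ has $e_d(w,b)\le B_+(M,b)+o_N(1)$.*

Since $\Psi\le r/(2\pi)$, part (a) implies
$$e_d(w,b)\ge R(kSM,b)-\frac\theta{\sqrt{2\pi\alpha r}}-\frac{\theta^2}{8\alpha r^2}-o_N(1).\tag{4}$$
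In the other direction, taking $w=u$ and using the law of large numbers gives
$$\min e_d\le\inf_bR(kS,b)+o_N(1),\tag{5}$$
uniformly for $d\in[d_0,1]$.

Put $\chi(S)=\Psi(1,b_S)/(rf_S)^2$. Using the two expressions for $f_S$, one for each label in (2), we get
$$\chi(S)=\frac1{4\sqrt{1-S^4}}\left[\frac1\rho\exp\frac{(kS^2+b_*)^2}{1+S^2}+\frac1{1-\rho}\exp\frac{(kS^2-b_*)^2}{1+S^2}\right]\ge\frac1{4\rho(1-\rho)}.$$
As $S\to1$, we have $r\chi(S)\to1/(2\sqrt\pi f)$. Define
$$\theta_S^2=\frac{\chi(S)}{k^2\alpha},\qquad r_*=\big(2\sqrt\pi\,k^2f\alpha\big)^{-1/3},\qquad U=\frac{kf}2\,r_*^2 .$$
As $r\to0$, these definitions and (1) give
$$\theta_S^2=(1+o(1))\frac{r_*^3}{r},\qquad J_S=\epsilon_*+(1+o(1))\frac{kf}2r^2 .\tag{6}$$

**Theorem 1.** *Fix $S_0\in(0,1)$. Uniformly over distances with $S\ge S_0$ and $r\ge0.9\,r_*$,*
$$\min e_d=J_S-(1+o(1))\frac{kSf_S}2\theta_S^2,$$
*and every flattest configuration has*
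$$M>0,\qquad \theta=(1+o(1))\,\theta_S,\qquad b=b_*/S+o(\theta_S).$$

*Proof.* In this range $\alpha r^2\to\infty$ and $\theta_S\to0$. By (4) and (5), a flattest configuration has $R(kSM,b)\le J_S+o(1)$. Uniqueness of the minimizer and compactness then give $M\to1$ and $\delta=b-b_S\to0$.

In this region, (2) shows that $(S/r)\sqrt{\Psi/\alpha}=(1+o(1))kSf_S\theta_S$. The last term of $B_\pm$ is $o(\theta^2)$. Together with (1), this yields
$$B_\pm=J_S+\frac{kSf_S}2\Big[(\theta-\theta_S)^2+\delta^2-\theta_S^2+o\big(\theta^2+\delta^2+\theta_S^2\big)\Big].\tag{7}$$

Condition (3) holds at $(\theta,b)=(\theta_S,b_S)$ for large $\alpha$. Indeed, for $r$ below a small constant,
$$\frac{\theta_S^2}{2r^2}\le\frac{1.1\,r_*^3}{2r^3}<0.76,$$
and for larger $r$ this ratio tends to zero. The other term in (3) tends to zero throughout.

Apply Proposition 2(b) on a finite net of distances and use the continuity in Lemma 1. This gives the stated upper bound on $\min e_d$. Compare it with Proposition 2(a) and (7), noting that $\alpha^{-2}=o(\theta_S^2)$. Every flattest configuration must satisfy
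$$(\theta-\theta_S)^2+\delta^2=o(\theta^2+\delta^2+\theta_S^2),$$
and all the claims follow. ∎

There are two sources of error. At small distances only the patterns near the decision boundary influence $\bar e_d$, so $\theta^2$ is of order $1/(\alpha r)$. At larger distances the bias is tuned to the neighbors, whose signal is weaker by the factor $S$, so it overshoots $b_*$.

The second effect can be corrected after training. At a fixed $d\in(0,1)$, replace the bias $b$ of a flattest configuration by $Sb$. By Theorem 1 and (1), the excess error becomes $(1+o(1))\chi(S)$ times the Bayes value. The rate $1/\alpha$ is restored, but a factor of at least $1/(4\rho(1-\rho))$ remains.

## IV. No distance or cutoff gives a rate better than $\alpha^{-4/5}$

**Theorem 2.** *Let $\rho\ne1/2$ and*
$$C=\frac58\,kf\,|b_*|^{2/5}\big(2\sqrt\pi\,k^2f\big)^{-4/5}.$$

*(a) Simultaneously for all $d\in(0,1]$, every flattest configuration has excess error at least $(C-o(1))\alpha^{-4/5}$.*

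*(b) The same bound holds for every widest minimum, at any cutoff $\epsilon=\epsilon(\alpha)<\min(\rho,1-\rho)$. The $o(1)$ term does not depend on the cutoff.*

*(c) Let $r_{\rm opt}=(r_*^3/b_*^2)^{1/5}$. The excess error equals $(C+o(1))\alpha^{-4/5}$ in (a) when $r=r_{\rm opt}$, and in (b) when $\epsilon=\epsilon_*+kfr_{\rm opt}^2/2$.*

To handle distances below the range of Theorem 1 we need two further facts, proved in Appendix D.

**Lemma 3.** *Fix $K>0$. Every configuration with excess error at most $K\alpha^{-4/5}$ satisfies $e_d(w,b)\ge\epsilon_*-O(\alpha^{-7/10}\ln\alpha)$ for all $d\in(0,1]$.*

**Lemma 4.** *Fix $\alpha$ and $d_1\in(0,1)$. Uniformly for $0<d\le d_1$, we have $\min e_d\le\min e_{d_1}+o_N(1)$.*

*Proof of Theorem 2.* (a) It suffices to consider a flattest configuration with excess error at most $C\alpha^{-4/5}$. By (1), it has $M\to1$ and $b\to b_*$. Let $d_1$ be the distance with $r=0.9\,r_*$. Theorem 1 and (6) give
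$$\min e_{d_1}=\epsilon_*+\big(0.81-1/0.9+o(1)\big)U\le\epsilon_*-0.29\,U.\tag{8}$$

*Case $d\le d_1$.* By Lemma 4 and (8), we have $e_d(w,b)\le\epsilon_*-U/4$. This contradicts Lemma 3, because $U$ is of order $\alpha^{-2/3}$ and $\alpha^{-7/10}\ln\alpha=o(\alpha^{-2/3})$.

*Case $S\le1/2$.* By (4), we have $e_d(w,b)\ge R(kS,b_*)-o(1)$. Since $b_*\neq0$, the continuous function $R(kS,b_*)-\inf_bR(kS,b)$ is positive on $[0,1/2]$. This contradicts (5).

*Remaining distances.* Theorem 1 applies with $S_0=1/2$. Since $b=b_*/S+o(1)$ tends to $b_*\neq0$, we must have $r\to0$. Then $b-b_*=(1+o(1))b_*r^2/2+o(\theta_S)$. By (1) and (6), the excess error is
$$(1+o(1))\,\frac{kf}2\left(\frac{r_*^3}r+\frac{b_*^2r^4}4\right).\tag{9}$$
The bracket is smallest at $r=r_{\rm opt}$, where it equals $\frac54|b_*|^{2/5}r_*^{12/5}$. This proves (a).

(b) If $\epsilon\le\epsilon_*-U/4$, Lemma 3 shows that no configuration of positive width has excess error at most $C\alpha^{-4/5}$.

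Otherwise, (8) shows that the largest width $W$ is at least $d_1$. Moreover,
$$\min e_1=\min(\rho,1-\rho)+o_N(1)>\epsilon,$$
so by Lemma 1 the width $W$ stays away from $1$ as $N\to\infty$. A widest minimum has $e_d(w,b)\le\epsilon$ for some $d\in[W-2/N,W]$, whereas $\min e_{W+1/N}>\epsilon$. The continuity in Lemma 1 gives $\min e_d\ge\epsilon-o_N(1)$. The configuration is therefore flattest at distance $d$, and (a) applies.

(c) The first claim is (9). For the second, fix a small $\eta>0$. Note that $J_S$ increases with $r$ and that $1/(\alpha r_{\rm opt})=o(r_{\rm opt}^2)$. By Theorem 1, (4) and (6), we have $\min e_d<\epsilon$ at $r=(1-\eta)r_{\rm opt}$, and $\min e_d>\epsilon$ for all $r\ge(1+\eta)r_{\rm opt}$. The argument in (b) shows that the widest minima are flattest at some $r=(1+o(1))r_{\rm opt}$, so (9) applies again. ∎

## V. At the oracle cutoff, width has a price in generalization

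We now allow any $\rho\in(0,1)$ and take the cutoff $\epsilon_*$, which [1] uses for balanced clusters.

**Theorem 3.** *Let $\epsilon=\epsilon_*+o(\alpha^{-2/3})$.*

*(a) The largest width is $(1+o(1))r_*^2/2$, and every widest minimum has excess error*
$$(1+o(1))\,U=(1+o(1))\,\frac{kf}2\big(2\sqrt\pi\,k^2f\alpha\big)^{-2/3}.$$

*(b) For fixed $t\in(0,1)$, the infimum of the excess error over configurations of width at least $t^2r_*^2/2$ is*
$$(1+o(1))\,U\kappa(t)^2,\qquad \kappa(t)=\frac{t^{5/2}}{1+\sqrt{1-t^3}}.$$

*Proof.* Suppose that $e_d(w,b)\le\epsilon$ with $r\ge tr_*/2$. By (4), we have $R(kSM,b)\le\epsilon_*+o(1)$. Hence $S\to1$, $M\to1$ and $b\to b_*$, and the expansion (7) is valid.

Put $T=r/r_*$, $\Theta=\theta/r_*$ and $D=(b-b_S)/r_*$. Proposition 2(a), (6) and (7) give
$$T^2+\Theta^2+D^2-2\Theta/\sqrt T\le o(1+T^2+\Theta^2+D^2).$$
Since $T\ge t/2$, all three variables are bounded, and
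$$\big(\Theta-T^{-1/2}\big)^2+D^2\le T^{-1}-T^2+o(1).\tag{10}$$
Therefore $T\le1+o(1)$. Since $T^{-1/2}-\sqrt{T^{-1}-T^2}=\kappa(T)$ for $T\le1$, we also get $\Theta\ge\kappa(\min(T,1))-o(1)$.

As $b_S-b_*=O(r^2)=o(r_*)$, equation (1) shows that the excess error is $U(\Theta^2+D^2+o(1))$. Now $d=(1+o(1))r^2/2$ and $\kappa$ is increasing. This proves the lower bound in (b) and the upper bound on the width in (a).

Conversely, fix $T\in(t,1)$, take $D=0$, and take $\Theta$ slightly larger than $\kappa(T)$. Then $T^2+\Theta^2-2\Theta/\sqrt T<0$. Condition (3) holds for large $\alpha$ because $\kappa(T)<T$. Proposition 2(b) and (7) give a configuration with $e_d<\epsilon$ and excess error $U(\Theta^2+o(1))$.

Letting $T\downarrow t$ and $\Theta\downarrow\kappa(t)$ proves (b). Letting $T\uparrow1$ gives the largest width. A widest minimum thus has $T\to1$, and (10) forces $\Theta\to1$ and $D\to0$. ∎

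The best error compatible with a given width increases with that width. In particular, the width of the Bayes-optimal classifier is a vanishing fraction of the largest one. The excess error of the widest minima exceeds the Bayes value by a factor of order $\alpha^{1/3}$.

## VI. Conclusions

For unbalanced clusters, reaching a small excess error $\eta$ by maximizing width requires $\alpha$ of order at least $\eta^{-5/4}$, for any cutoff below the majority error. The Bayes-optimal classifier needs only $\eta^{-1}$. The loss in the exponent comes from the rule that neighbors share the bias of the reference. Rescaling the bias removes it at fixed distance, although a constant factor remains.

We have not treated maximizers of the local entropy at distances where no configuration is flat, apart from the high-temperature case in Section II. The constants are asymptotic in $\alpha$, and the theorems do not concern the replicated square loss studied in [1].

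## Appendix A: Concentration of the training error of the neighbors

We prove Lemma 1. With probability tending to one, the matrix with rows $x^\mu$ has operator norm at most $L\sqrt P$, where $L$ depends only on $\alpha$ and $k$. Also, $\|x^\mu\|^2/N\to1$ uniformly in $\mu$. Put $h_\mu=x^\mu\cdot w$, so that $\sum_\mu h_\mu^2\le L^2P$ for every $w$.

Bound the indicator of $(-\infty,0]$ above and below by monotone $1/\eta$-Lipschitz functions that agree with it outside $[-\eta,\eta]$. For either function $\Lambda$, the map
$$y\mapsto\frac1P\sum_\mu\Lambda(Sh_\mu+\sigma^\mu b+r\,x^\mu\cdot y)$$
is $L/\eta$-Lipschitz. By Lévy's concentration inequality on the sphere, it deviates from its mean by more than $t/2$ with probability at most $2e^{-c'Nt^2\eta^2}$.

The variable $x^\mu\cdot y$ is distributed as $(\|x^\mu\|^2-h_\mu^2)^{1/2}$ times one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. All but at most $L^2P/\sqrt N$ indices have $h_\mu^2\le\sqrt N$. For these indices, $x^\mu\cdot y$ tends to a standard normal in Kolmogorov distance, uniformly in $\mu$ and $w$. The mean above therefore differs from $\bar e_d$ by at most $\eta/r+o_N(1)$. Choosing $\eta$ small in terms of $t$ and $d_0$ proves the concentration bound.

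For $d\ge d_0$, differentiation shows that $\bar e_d(w,b)$ is Lipschitz in $(w,b,d)$, with a constant independent of $N$. Here we use the operator norm bound and the boundedness of $\varphi(z)$ and $z\varphi(z)$. Finally, $\bar e_d$ is within $H(|b|/2)+4L^2/b^2$ of its limit as $b\to\pm\infty$. ∎

## Appendix B: Lower bound on the local energy

We prove Proposition 2(a). First fix $(M,b,d)$ and write $w=Mu+\theta y$, with $y$ a unit vector in $u^\perp\cong\mathbb R^{N-1}$. Let $G$ be the $P\times(N-1)$ standard Gaussian matrix formed by the components of the $x^\mu$ in $u^\perp$. Put
$$a_\mu=\frac{SM\,x^\mu\cdot u+\sigma^\mu b}r,\qquad s=\frac{S\theta}r,\qquad \ell(z)=\frac1P\sum_\mu H(a_\mu+sz_\mu).$$
Then $\bar e_d(w,b)=\ell(Gy)$. The $a_\mu$ are i.i.d. and independent of $G$. If $a$ has their law and $Z$ is an independent standard normal, then $a+sZ$ has the law of $Y$.

We use the following form of Gordon's comparison inequality [19]. Let $g\in\mathbb R^P$, $g'\in\mathbb R^{N-1}$ and $\gamma\in\mathbb R$ be standard Gaussian, independent of each other and of $G$. For every closed set $\mathcal K\subset\mathbb R^P$ and every $\tau$,
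$$\mathbb P\Big(\min_{\|y\|=1}\operatorname{dist}(Gy,\mathcal K)+\gamma\ge\tau\Big)\ge\mathbb P\big(\operatorname{dist}(g,\mathcal K)-\|g'\|\ge\tau\big).\tag{11}$$
This is the min–max comparison of $\lambda\cdot(Gy-z)+\gamma$ with $\lambda\cdot(g-z)+g'\cdot y$. The minimum is over $y$ and $z\in\mathcal K$, and the maximum is over unit vectors $\lambda$.

Condition on the $a_\mu$, fix $\eta>0$, and take $\mathcal K=\{z:\ell(z)\le B_--\eta\}$. We have $H'=-\varphi$ and $|H''|\le1/4$. By Taylor's formula, Cauchy–Schwarz and the law of large numbers, every $z$ with $\|z-g\|\le(1+\eta')\sqrt N$ satisfies
$$\ell(z)\ge R(kSM,b)-(1+\eta')s\sqrt{\Psi/\alpha}-(1+\eta')^2\frac{s^2}{8\alpha}-o_N(1).$$
For small $\eta'>0$, the right side exceeds $B_--\eta$. Hence $\operatorname{dist}(g,\mathcal K)-\|g'\|\ge\eta'\sqrt N/2$ with probability tending to one. By (11), with probability tending to one, no $Gy$ lies in $\mathcal K$.

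To make the bound uniform, apply it on a finite net of
$$(\arccos M,b,d)\in[0,\pi]\times[-\infty,\infty]\times[d_0,1].$$
Then use the continuity of $B_-$ on this compact set, together with Lemma 1. ∎

## Appendix C: Construction of flat configurations

We prove Proposition 2(b), in the notation of Appendix B. Let $F(z,a)=\varphi(a+sz)/\sqrt\Psi$, so that $\mathbb EF(Z,a)^2=1$. Put
$$\Gamma=\mathbb E\,\partial_zF(Z,a)^2=s^2\,\frac{\mathbb E\,Y^2\varphi(Y)^2}{\mathbb E\,\varphi(Y)^2}.$$
Given $\sigma$, reweighting by $\varphi(Y)^2$ makes $Y$ Gaussian, with variance $S^2/(1+S^2)\le1/2$ and mean $r(kSM+\sigma b)/(1+S^2)$. Since $s\le\theta/r$, condition (3) gives $\Gamma<1$.

Let $y^0$ be the unit vector with equal positive entries and let $F^{-1}=0$. Iterate
$$g^j=Gy^j-\frac{F^{j-1}}{\sqrt\alpha},\qquad F^j_\mu=F(g^j_\mu,a_\mu),$$
$$y^{j+1}=\frac{\sqrt\alpha}P\Big[G^\top F^j-y^j\sum_\mu\partial_zF(g^j_\mu,a_\mu)\Big].$$
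This is recursion (3.3) of Bayati and Montanari [20], with matrix $G/\sqrt P$, side information $a_\mu$, and the Lipschitz functions $F$ and $h\mapsto\sqrt\alpha\,h$. Their Theorem 2 and Lemma 1 give the following, for each fixed $j$, as $N\to\infty$:

- The norm $\|y^j\|$ tends to $1$.
- Empirical averages of Lipschitz functions of $(g^j_\mu,g^{j+1}_\mu,a_\mu)$ converge to expectations over $(Z_j,Z_{j+1},a)$. Here $(Z_j,Z_{j+1})$ is a centered Gaussian pair with unit variances, independent of $a$.
- The correlations $q_j=\mathbb EZ_jZ_{j+1}$ satisfy $q_{j+1}=\mathbb E\,F(Z_j,a)F(Z_{j+1},a)$.

Expanding $F$ in Hermite polynomials in its first argument gives
$$q_{j+1}=\sum_nc_nq_j^n,\qquad c_n\ge0,\qquad \sum_nc_n=1,\qquad\sum_nnc_n=\Gamma.$$
Since $1-q^n\le n(1-q)$ on $[-1,1]$, we get $1-q_{j+1}\le\Gamma(1-q_j)$. Thus $q_j\to1$.

Take $w=Mu+\theta y^j/\|y^j\|$ and recall that $Gy^j=g^j+F^{j-1}/\sqrt\alpha$. As $N\to\infty$ and then $j\to\infty$, the value $\bar e_d(w,b)$ tends to
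$$\mathbb E\,H\Big(Y+\frac{s\,\varphi(Y)}{\sqrt{\alpha\Psi}}\Big)\le\mathbb EH(Y)-s\sqrt{\frac\Psi\alpha}+\frac{s^2}{8\alpha}=B_+ .$$
Lemma 1 transfers the bound to $e_d$. The construction uses $u$, which is harmless because it serves only to bound the minimum of $e_d$. ∎

## Appendix D: Small distances

*Proof of Lemma 3.* By (1), the configuration satisfies $\|w-u\|+|b-b_*|=O(\alpha^{-2/5})$. If $r\ge\alpha^{-2/5}$, then (4) and $R(kSM,b)\ge\epsilon_*$ give $e_d\ge\epsilon_*-O(\alpha^{-7/10})$.

If $r<\alpha^{-2/5}$, every neighbor satisfies $\|w'-u\|+|b-b_*|\le\zeta$, where $\zeta$ is a constant times $\alpha^{-2/5}$. For a fresh pattern, put
$$m=x\cdot w'+\sigma b,\qquad m_*=x\cdot u+\sigma b_*,$$
$$A=\{m\le0<m_*\},\qquad A'=\{m_*\le0<m\}.$$
The variable $m_*$ has a bounded density. Given $\sigma$, the difference $m-m_*$ is Gaussian with mean and standard deviation $O(\zeta)$. Splitting according to whether $|m_*|\le\zeta\ln\alpha$ shows that $A$ and $A'$ have probability $O(\zeta\ln\alpha)$.

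We use the relative Vapnik–Chervonenkis inequality [21, Theorem 5.1]. For a class of events with growth function $\Pi$, it implies that, with probability at least $1-2e^{-N}$, every event of probability $p$ has empirical frequency within $C_0(\sqrt{p\nu}+\nu)$ of $p$. Here $C_0$ is an absolute constant and $\nu=(\ln\Pi(2P)+N+\ln4)/P$.

The events $A$ and $A'$ are halfspaces in $(x,\sigma)\in\mathbb R^{N+1}$ intersected with a fixed set. Hence $\Pi(2P)\le(2eP/(N+1))^{N+1}$ and $\nu=O(\ln\alpha/\alpha)$. Since
$$\mathbb P(A)-\mathbb P(A')=R(k\,w'\cdot u,b)-\epsilon_*\ge0,$$
every neighbor satisfies
$$\mathcal E(w',b)\ge\mathcal E(u,b_*)-O(\alpha^{-7/10}\ln\alpha).$$
Finally, $\mathcal E(u,b_*)=\epsilon_*+o_N(1)$. ∎

*Proof of Lemma 4.* Let $(w_1,b)$ minimize $e_{d_1}$ and put $S_1=1-d_1$. Draw $w$ uniformly at overlap $S_1/S$ with $w_1$, and then $w'$ uniformly at overlap $S$ with $w$.

The overlap $w'\cdot w_1$ has mean $S_1$ and variance at most $1/(N-1)$. Given this overlap, $w'$ is a uniform neighbor of $w_1$, by rotational symmetry. Lemma 1 therefore shows that, for any $\eta>0$,
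$$\mathcal E(w',b)\le e_{d_1}(w_1,b)+\eta$$
with probability tending to one, uniformly in $d$. For some $w$ the conditional probability of this event is at least $1/2$. That $w$ has $e_d(w,b)\le\min e_{d_1}+\eta$. ∎
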